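\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{A pathwise proof of the risk bound\\ for pointwise adaptive M-estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The risk bound of Rei{\ss}, Rozenholc and Cuenod for locally adaptive robust
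and quantile regression is derived from a single deterministic inequality. For
every realisation of the errors, the distance between the selected estimator
and the oracle estimator is at most a sum of three terms whose moments are
known from the construction of the procedure. The proof is short and gives a
smaller constant. An index range in the original statement is corrected, and an
example shows that the correction is necessary. For median regression, a
counting argument replaces the quantile coupling used in the passage to
convergence rates.
\end{abstract}

\noindent{\sl Mathematics Subject Classification}. Primary 62G08; secondary
62G20, 62G35.

\section{Introduction}

Suppose that we observe
\[ Y_i=g(x_i)+\eps_i,\quad i=1,\ldots,n, \]
at design points $x_i\in\mathcal X$, where the errors are i.i.d.\ and belong to
$L^r$ for some $r\ge1$. They are centred with respect to a convex contrast
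$\rho\ge0$ with $\rho(0)=0$, in the sense that zero is the only minimiser of
$\mu\mapsto\E[\rho(\eps_i-\mu)]$. This covers mean, median and quantile
regression, as well as the robust model of \citet{Huber}. The target is
$\theta=g(x)$ at a given point $x$.

For $U\subset\mathcal X$ and $y\in\R^n$ let $m_U(y)$ minimise
$\mu\mapsto\sum_{i:x_i\in U}\rho(y_i-\mu)$. The one-sided derivatives of this
function are non-decreasing in $\mu$ and non-increasing in each $y_i$. Hence
both ends of the interval of minimisers are non-decreasing in the data, and
they clearly follow a common shift of the data. Ties are to be broken by a rule
which keeps these two properties, for instance by taking the midpoint. Then
\begin{equation}\label{EqShift}
 \inf_U g\le m_U(Y)-m_U(\eps)\le\sup_U g .
\end{equation}
Nested neighbourhoods $U_0\subset\cdots\subset U_K$ of $x$ give the base
estimators $\tilde\theta_k:=m_{U_k}(Y)$, and one of them has to be chosen from
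the data.

\citet{RRC}, abbreviated RRC below, make this choice by a variant of the method
of \citet{Lepski}, in which the observations added at each step are tested
separately against the earlier estimates. Their main result, Theorem~3.9,
bounds the $L^r$-distance between the selected estimator and an oracle
estimator. Related procedures have been analysed by other means.
\citet{SpokVial} calibrate under pure noise and transfer the result by a change
of measure, \citet{SWH} develop a propagation approach for local quantile
regression, and \citet{ChiLed} combine robust M-estimators with Lepski's rule.
For the theorem of RRC itself the only earlier proof we know is the original
one. It establishes one proposition for late stopping and another for early
stopping, the second by splitting the risk over the values of the stopping
index and transforming the resulting sum of truncated moments. The two bounds
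are then added.

We replace these steps by one inequality between real numbers, \eqref{EqPath}
below, and integrate once at the end. The two facts about M-estimators that
enter, \eqref{EqShift} and Assumption~\ref{AssMean}, are those used by RRC, who
also apply them to early and late stopping respectively. The gain is that no
moment has to be estimated along the way. Arguing for a fixed realisation is a
known device for Lepski-type rules. RRC do so for late stopping, \citet{Mathe}
gives a deterministic form of the balancing principle, and \citet{GL} collect
the stochastic errors in a single maximum.

Two points in the original statement need care. First, a maximum is taken there
over $j=k+1,\ldots,K-1$, but it has to start at $j=k$. Second, the rule for
ties is left open, although \eqref{EqShift} is used in the derivation of
inequality (3.3) of RRC. Without either amendment the statement is false, so
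neither is a restriction caused by our proof.

Section~\ref{SecProc} recalls the procedure, and Section~\ref{SecError}
contains the theorem with its complete proof. Section~\ref{SecAsymp} draws the
asymptotic consequence and gives an elementary treatment of the sample median.
The two counterexamples are in Section~\ref{SecApp}.

\section{The procedure}\label{SecProc}

\subsection{Main ideas}

The neighbourhood grows by one ring $R_j:=U_{j+1}\setminus U_j$ at a time. A
ring is accepted if its empirical location is close to all estimates obtained
so far. Each threshold consists of a part calibrated under pure noise and an
additional margin, and the margins decrease from step to step.

Fix an index $k$ such that the variation of $g$ on $U_k$ is at most the margin
used in reaching $U_k$. This one number controls the whole run. All later
margins lie below it, so accepted rings cannot carry the estimate far from
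$\tilde\theta_k$. All earlier margins lie above it, so a rejection inside $U_k$
must be a false alarm which the noise would have raised on its own. We
therefore need not know where the procedure stops. It suffices to allow for the
largest error attached to any false alarm.

\subsection{The algorithm}

Each of the sets $U_0,R_0,\ldots,R_{K-1}$ is supposed to contain a design
point. The pure-noise statistics and their error levels, assumed finite, are
\[ \xi_j:=m_{U_j}(\eps),\quad \eta_j:=m_{R_j}(\eps),\qquad
   s_j:=\norm{\xi_j}_r,\quad s_{j\ell}:=\norm{\eta_j-\xi_\ell}_r, \]
where $\norm{X}_r=\E[\abs{X}^r]^{1/r}$. Given critical values
$z_0,\ldots,z_{K-1}>0$ and $z_K:=1$, the ring $R_j$ is \emph{accepted} if
\begin{equation}\label{EqTest}
 \abs{m_{R_j}(Y)-\tilde\theta_\ell}\le z_\ell s_{j\ell}+z_{j+1}s_{j+1}
 \quad\text{for all }\ell\le j.
\end{equation}
Let $\hat k$ be the index of the first ring that is not accepted, with
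$\hat k:=K$ if there is none. The estimator of RRC is
$\hat\theta:=\tilde\theta_{\hat k}$.

\section{Error analysis}\label{SecError}

\subsection{Critical values and the oracle index}

The hypotheses are those of RRC. The first says that pooling samples cannot
produce a location outside the range of their separate locations.

\begin{assumption}\label{AssMean}
If $U$ is the disjoint union of sets $T_1,\ldots,T_p$, each containing a design
point, then $\min_j m_{T_j}(Y)\le m_U(Y)\le\max_j m_{T_j}(Y)$.
\end{assumption}

The second concerns the false alarms
$A_j:=\{\exists\,\ell\le j:\ \abs{\eta_j-\xi_\ell}>z_\ell s_{j\ell}\}$. For a
given $\alpha>0$ the critical values are calibrated so that
\begin{equation}\label{EqCal}
 \sum_{j=0}^{K-1}\E\big[\abs{\xi_j}^r\mathbf 1(A_j)\big]\le\alpha s_K^r .
\end{equation}
In particular, the largest false-alarm error
$W:=\max_{j<K}\abs{\xi_j}\mathbf 1(A_j)$ satisfies $\E[W^r]\le\alpha s_K^r$.

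\begin{definition}
Put $V_j(g):=\sup_{U_j}g-\inf_{U_j}g$. The oracle index $k^\ast$ is the largest
$k\in\{0,\ldots,K\}$ such that $V_j(g)\le z_js_j$ for all $1\le j\le k$.
\end{definition}

\subsection{Total risk bound}

We write $S_k:=\max_{k\le j<K}s_{jk}$, an empty maximum being zero.

\begin{theorem}\label{ThmRisk}
Let Assumption~\ref{AssMean} and \eqref{EqCal} hold, let $(z_js_j)$ be
non-increasing, and let $k\le k^\ast$. For every realisation of the errors
\begin{equation}\label{EqPath}
 \abs{\hat\theta-\tilde\theta_k}\le z_ks_k+\max\big(z_kS_k,\abs{\xi_k}\big)+W,
\end{equation}
and consequently
\begin{equation}\label{EqRisk}
 \E\big[\abs{\hat\theta-\tilde\theta_k}^r\big]
 \le 3^{r-1}\big(z_k^rs_k^r+z_k^rS_k^r+s_k^r+\alpha s_K^r\big).
\end{equation}
\end{theorem}

\begin{proof}
If $\hat k\ge k$, then $U_{\hat k}$ is the disjoint union of $U_k$ and the
accepted rings $R_j$, $k\le j<\hat k$. By \eqref{EqTest} with $\ell=k$, the
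location of each piece is within $z_kS_k+z_ks_k$ of $\tilde\theta_k$. By
Assumption~\ref{AssMean}, so is $\hat\theta$.

If $\hat k=j<k$, then $1\le k\le k^\ast$ and thus $V_k(g)\le z_ks_k$. By
\eqref{EqShift}, replacing $Y$ by $\eps$ changes the difference between the
locations of any two subsets of $U_k$ by at most $z_ks_k\le z_{j+1}s_{j+1}$.
The failure of \eqref{EqTest} therefore implies $A_j$, and
\[ \abs{\hat\theta-\tilde\theta_k}\le z_ks_k+\abs{\xi_j-\xi_k}
   \le z_ks_k+\abs{\xi_k}+W. \]

This proves \eqref{EqPath}. Now use
$(a+\max(b,c)+d)^r\le3^{r-1}(a^r+b^r+c^r+d^r)$ for $a,b,c,d\ge0$ and take
expectations.
\end{proof}

Theorem~3.9 of RRC, with the index range corrected, follows at once. RRC take
$(s_j)$ to be non-increasing (see the end of the proof of their
Proposition~3.8), so their setting is covered by the first alternative below.

\begin{corollary}\label{CorRRC}
If in addition $s_K\le s_k$ or $\alpha\le1$, then
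\begin{equation}\label{EqRRC}
 \E\big[\abs{\hat\theta-\tilde\theta_k}^r\big]
 \le 3^{r-1}\Big((2z_k^r+1+\alpha)s_k^r+z_k^rS_k^r\Big).
\end{equation}
\end{corollary}

\begin{proof}
In the first case $\alpha s_K^r\le\alpha s_k^r$. In the second,
$\alpha s_K^r\le(z_Ks_K)^r\le z_k^rs_k^r$.
\end{proof}

\begin{remark}\label{RemIndex}
The bound printed in RRC is \eqref{EqRRC} with $S_k':=\max_{k<j<K}s_{jk}$ in
place of $S_k$. The ring $R_k$ is lost through an index shift in the last step
of the proof of their Proposition~3.4, and Section~\ref{SecApp1} shows that the
printed bound can fail. For $k=K$ the two versions agree. For $k<K$ the printed
one still holds whenever $s_K\le s_k$ and $s_{kk}\le s_k+S_k'$. Indeed, the two
cases of our proof then bound $\abs{\hat\theta-\tilde\theta_k}$ by
$z_ks_k+z_ks_k+z_kS_k'$ and by $z_ks_k+\abs{\xi_k}+W$. Either way
\[ \abs{\hat\theta-\tilde\theta_k}^r
   \le3^{r-1}\big(2z_k^rs_k^r+(z_kS_k')^r+\abs{\xi_k}^r+W^r\big), \]
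and it remains to take expectations.
\end{remark}

\begin{remark}
The right-hand side of \eqref{EqPath} does not involve $g$. For fixed $k$, the
bound \eqref{EqRisk} thus remains true if $g$ is chosen after the errors have
been seen, subject only to $V_k(g)\le z_ks_k$.
\end{remark}

\section{Asymptotic risk}\label{SecAsymp}

\subsection{General result}

The neighbourhoods and critical values may now depend on $n$, while $\rho$, $r$
and the error law are fixed. Let $N_j$ be the number of design points in $U_j$.
We write $\lesssim$ for an inequality up to a constant factor and $\asymp$ if it
holds in both directions. For geometrically growing neighbourhoods the restored
index $j=k$ costs nothing.

\begin{corollary}
Let the hypotheses of Theorem~\ref{ThmRisk} hold with $\alpha\le1$ and
$\max_jz_j\lesssim\sqrt{\log n}$. Suppose that $N_0\to\infty$, that
$N_{j+1}\ge qN_j$ for a fixed $q>1$, and that
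$\norm{m_U(\eps)}_r\lesssim N^{-1/2}$ whenever the number $N$ of design points
in $U$ is large. Then
\[ \norm{\hat\theta-\theta}_r\le\norm{\tilde\theta_{k^\ast}-\theta}_r
   +O\Big(\sqrt{(\log n)/N_{k^\ast}}\Big). \]
\end{corollary}

\begin{proof}
For $j\ge k$ the ring $R_j$ contains at least $(q-1)N_k$ design points, so
$s_{jk}\le\norm{\eta_j}_r+s_k\lesssim N_k^{-1/2}$. Also
$s_K\lesssim N_k^{-1/2}$. Insert these bounds in \eqref{EqRisk} with $k=k^\ast$.
\end{proof}

For the choice of critical values of this order and the resulting rates over
H\"older classes we refer to Proposition~4.3 and Example~4.5 of RRC.

\subsection{The median model}

That choice rests on moment and moderate deviation bounds for the base
estimator. For the median, RRC (Proposition~4.6) deduce them from the quantile
coupling of \citet{BCZ}. The classical binomial tail bound, cf.\
\citet{Hoeffding}, is enough. Moment bounds for order statistics under weak
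tail conditions are classical as well, see \citet{Bickel}.

\begin{proposition}
Suppose that $\eps_i\in L^r$ has a distribution function $F$ with $F(0)=1/2$
and with derivative $f>0$ at zero. A sample median $M_N$ of
$\eps_1,\ldots,\eps_N$ satisfies
$\norm{M_N}_r\asymp\norm{M_N}_{2r}\asymp N^{-1/2}$ for $N\ge5$, and for
$0<\tau_N=o(\sqrt N)$
\[ \PP\big(2f\sqrt N\,\abs{M_N}>\tau_N\big)
   \le2\exp\big(-(\tfrac12+o(1))\tau_N^2\big). \]
\end{proposition}

\begin{proof}
Put $H:=4F(1-F)$ and let $t>0$. If $M_N>t$, then at least half of the errors
exceed $t$. There are at most $2^N$ possibilities for the set of their indices,
and since $F(t)\ge1/2$, each has probability at most $(F(t)(1-F(t)))^{N/2}$.
The lower tail is treated in the same way, so
\[ \PP(\abs{M_N}>t)\le H(t)^{N/2}+H(-t)^{N/2}. \]
As $H(t)=1-(4f^2+o(1))t^2$ for $t\to0$, the deviation bound follows.

For some $c>0$ we have $H(t)\le(1+ct^2)^{-r/2}$ on all of $\R$. This holds near
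zero by the expansion, for large $\abs t$ by Markov's inequality
$H(t)\le4\E[\abs{\eps_1}^r]\abs{t}^{-r}$, and in between because $H$ stays away
from one. Since $(1+a/N)^N$ increases in $N$ for $a>0$, we get for $N\ge5$
\[ \PP(\sqrt N\abs{M_N}>u)\le2(1+cu^2/N)^{-rN/4}\le2(1+cu^2/5)^{-5r/4}. \]
Because $5r/2>2r$, this gives
$\norm{M_N}_r\le\norm{M_N}_{2r}\lesssim N^{-1/2}$. Conversely, each error
exceeds $N^{-1/2}$ with probability $\frac12-(f+o(1))N^{-1/2}$. By the central
limit theorem, the probability that more than half of them do so has a positive
limit, and on this event $M_N>N^{-1/2}$. As $\PP(M_N>0)\ge2^{-N}$ for every
$N$, we obtain $\norm{M_N}_r\gtrsim N^{-1/2}$.
\end{proof}

\section{Appendix}\label{SecApp}

In both examples $r=1$ and the errors take only the values $0$ and $1$. For
independent variables of this kind with means $p$ and $p'$, the expected
absolute difference is $p+p'-2pp'$.

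\subsection{The index $j=k$ cannot be omitted}\label{SecApp1}

Let $K=2$, and let $U_0,U_1,U_2$ consist of the first $4$, $5$ and $9$ of $n=9$
distinct design points. Take $\PP(\eps_i=1)=1/2$ and $\rho(u)=\max(u,-9u)$, the
contrast of the $0.1$-quantile. The errors are centred for $\rho$. For at most
nine observations the unique M-estimator is their minimum, which satisfies
Assumption~\ref{AssMean}. We find
\[ s_0=\tfrac1{16},\quad s_1=\tfrac1{32},\quad s_2=\tfrac1{512},\qquad
   s_{00}=\tfrac12,\quad s_{10}=\tfrac{15}{128},\quad s_{11}=\tfrac{23}{256}. \]
With $z_0=z_1=12$, both $(s_j)$ and $(z_js_j)$ decrease. All products
$z_\ell s_{j\ell}$ exceed one, so there are no false alarms and \eqref{EqCal}
holds with $\alpha=1$.

Let $g(x_5)=-5$ and $g=0$ elsewhere, and take $k=k^\ast=0$. Since
$\abs{Y_5-\tilde\theta_0}\le6=z_0s_{00}$, the ring $R_0=\{x_5\}$ is always
accepted. Hence $\hat\theta=Y_5$ and
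\[ \E\big[\abs{\hat\theta-\tilde\theta_0}\big]=\tfrac92+\tfrac1{16}
   =\tfrac{146}{32}>\tfrac{97}{32}=(2z_0+1+\alpha)s_0+z_0s_{10}. \]
The right-hand side is the printed bound of Remark~\ref{RemIndex}.

\subsection{Ties cannot be broken arbitrarily}\label{SecApp2}

Take $\rho(u)=\abs u$ and let $m$ be the sample median closest to zero, a rule
which violates \eqref{EqShift}. Then $m>t$ holds exactly when the proportion of
observations above $t$ is larger than $1/2$ (for $t\ge0$) or at least $1/2$
(for $t<0$). The proportion in a pooled sample is an average of the separate
proportions, so Assumption~\ref{AssMean} holds.

Let $K=1$, $N_0=2$, $N_1=4$ and $\PP(\eps_i=1)=0.1$. Then $s_0=0.01$,
$s_1=0.0037$ and $s_{00}=0.0198$. Choose $z_0=1$ and $\alpha=3$, so that
$(z_js_j)$ decreases and \eqref{EqCal} follows from $s_0\le3s_1$. For
$g\equiv-1$ we have $k^\ast=1$. With probability $2\cdot0.1\cdot0.9^3=0.1458$,
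exactly one error equals one and it belongs to $U_0$. On this event
$\tilde\theta_0=0$ and $m_{R_0}(Y)=\tilde\theta_1=-1$, so $R_0$ is rejected and
$\abs{\hat\theta-\tilde\theta_1}=1$. For $k=1$ the left-hand side of
\eqref{EqRRC} is therefore at least $0.1458$, while the right-hand side is
$6s_1=0.0222$.

\end{document}
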